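# Near-optimal Look-up Tables for Convex Multi-zone HVAC Control under Markov Weather and Occupancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A look-up table computed off-line can control one room, but its size grows exponentially with the number of zones. This paper replaces it by a sum of smaller tables. We consider linear dynamics with additive disturbances and convex Lipschitz costs over $T$ stages. The disturbances come from mutually independent finite Markov chains, which may be time-varying and need not mix. *First*, we prove that tables reading $\tilde O(\epsilon^{-1})\log T$ instants each lose at most $\epsilon$ times the fluctuation of an optimal policy, in any dimension and without any stability assumption. *Second*, we obtain an off-line approximation scheme for buildings with arbitrary thermal coupling, a shared plant and a convex energy cost. Under a sizing condition and a comfort margin, the controller meets all temperature and equipment limits on every sample path. Its expected excess cost is any prescribed fraction of a full-load cost. The computation is polynomial in the numbers of zones, chains and stages when the accuracy, the margin, the levels per chain and the number of chains entering the energy cost are fixed. *Third*, for the general convex problem we show that $\Omega(\epsilon^{-1}\log T)$ instants are necessary for some chain with at most $\sqrt T$ levels. Decision rules of fixed degree or fixed depth therefore cannot give the first guarantee.**

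***Index Terms*—Multi-zone HVAC systems, Markov decision process (MDP), off-line control, decision rules, approximation scheme.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $N,\ T$ | Numbers of thermal nodes and of stages |
| $M,\ L$ | Number of Markov chains, and bound on the levels per chain |
| $W_t^m$ | Level of chain $m$ at time $t$, called a *reading* |
| $x_t,\ u_t,\ b_t$ | Heat content, heat removed and heat gained |
| $K,\ \Delta$ | Largest marginal cost, and total cooling range per stage |
| $\mathrm{sd}(y),\ \lVert y\rVert$ | Standard deviation and $L^2$ norm of a random variable |
| $\tilde O(\cdot)$ | Order up to powers of $\log(3/\epsilon)$ |

## I. Introduction

Yang, Hu and Spanos [1] model outdoor temperature, humidity and occupancy by separate time-varying Markov chains. They learn an HVAC policy from simulated days, so that on-line control is a table look-up. Their table has one row per joint state and serves a single room. They leave thermally coupled zones as an open problem.

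For a building, the temperature vector and the occupancy vector each take exponentially many values, and the number of weather histories is exponential in the horizon. This paper asks whether a near-optimal policy can nevertheless be computed and stored in advance.

### A. Literature

The complexity bounds for stochastic dual dynamic programming are exponential in the state dimension [2], and those for scenario trees are exponential in the horizon [3]. A fully polynomial scheme is known for scalar states and stagewise independent noise [4]. Truncation in time [5] or in space [6] relies on a decay of influence. Heavy walls weaken the decay in time, and a shared plant links all zones directly.

Zhang and Jaillet [7] and Cetin, Chen and Goldberg [8] reach error $\epsilon T$ with $\exp(\mathrm{poly}(1/\epsilon))$ work per decision. They allow more general correlations than we do. However, they run nested simulations at decision time and produce no stored policy. Moreover, [7] couples the stages through the objective rather than through exact dynamics, and [8] treats packing constraints.

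Decision rules do give stored policies. Examples are polynomial rules [9] and the constant depth rules of Guigues, Juditsky and Nemirovski [10]. The latter are sums of tables over a fixed number of consecutive instants, and are the closest class to ours. Bodur and Luedtke [11] make a rule feasible by tracking its states, and note that they know no a priori bound on the resulting gap. We know of no earlier guarantee that brings such rules arbitrarily close to the optimum, uniformly in the dimension, the memory of the dynamics and the mixing of the chains.

### B. Our Contributions

*First*, Theorem 1 gives such a guarantee for linear systems with convex Lipschitz costs and additive disturbances from independent Markov chains. *Second*, Theorem 2 turns it into an off-line approximation scheme with hard constraints for buildings that satisfy Assumptions 1 and 2 below. This answers the multi-zone question of [1] for convex energy costs and temperature bands. *Third*, Theorem 3 shows that the number of instants per table in Theorem 1 is optimal up to a factor $\log(1/\epsilon)$, in the worst case over chains.

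For independent inputs, averaging over random erasures and then truncating is a standard way to obtain low-degree approximations [12], [13]. We borrow this device, but it does not transfer directly to a Markov chain. An erased reading may be recoverable from its neighbours. Resampling one transition may change every later reading, while filling a gap from both ends uses the future. We therefore erase intervals at all scales, following Lévy's midpoint construction. The main step is to show that the resulting operator, although it uses the future, is close in operator norm to a causal one.

Section II formulates the problem. Section III presents the method and its guarantees. Section IV studies worst cases, and Section V concludes.

## II. The Problem

### A. HVAC System

The building is a network of $N$ thermal nodes, which are rooms and walls. The rooms are cooled by air handling units as in [1], and the units may share a plant. The stages are $t=1,\dots,T$.

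### B. MDP

*1) Uncertainties:* Weather, prices and occupancies are mutually independent Markov chains $W^1,\dots,W^M$. Each has at most $L$ levels and a fixed value at time $0$. The transition matrices are known, may depend on time, and are otherwise arbitrary. We write $W_t=(W_t^1,\dots,W_t^M)$.

*2) Decision Variables:* A *policy* $u$ specifies each $u_t\in\mathbb R^N$ as a function of $W_1,\dots,W_t$. This includes every centralized state feedback.

*3) System Dynamics:* Let $x_{i,t}$ be the temperature of node $i$ times its heat capacity. Then

$$x_t=Ax_{t-1}+b_t-u_t,\qquad b_t=\sum_{m=1}^M b_t^m(W_t^m). \tag{1}$$

The matrix $A$ is nonnegative with column sums at most $1$, so conduction creates no heat. Its graph and its couplings are otherwise arbitrary, and no heat loss is required.

*4) Constraints:* On every sample path we require

$$\underline u_i(x_{i,t-1})\le u_{i,t}\le\overline u_i(x_{i,t-1}),\qquad x_{i,t}\in X_i=[\underline x_i,\overline x_i]. \tag{2}$$

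The initial state is a given $x_0\in X=\prod_iX_i$. The limits $\underline u_i,\overline u_i$ are affine functions with slopes in $[0,A_{ii}]$, and both vanish for a wall. Put

$$w_i=\overline x_i-\underline x_i>0,\qquad \Delta_i=\overline u_i(\overline x_i)-\underline u_i(\underline x_i),\qquad \Delta=\sum_i\Delta_i .$$

These limits represent the bilinear cooling term of [1] exactly. Suppose the flow $G$ and the set-point $T^{\rm set}$ range over intervals, with all set-points below the room temperature $T^a$. Then $G(T^a-T^{\rm set})$ ranges over an interval whose ends are affine in $T^a$. The slope condition holds for short enough time steps. A range for the Predicted Mean Vote (PMV) gives a band $X_i$ when the other PMV inputs are held fixed.

*5) Objective Function:* The expected energy cost is

$$J(u)=\mathbb E\sum_{t=1}^T c_t(u_t,Z_t), \tag{3}$$

where $Z_t$ lists the current readings of at most $r$ chains, such as price and outdoor temperature. Each $c_t(\cdot,z)$ is convex on $\mathbb R^N$ and $K$-Lipschitz in the $\ell_1$ norm, and it may couple all zones. An example is a chiller cost plus a cubic fan law in the total load, evaluated at a nominal temperature difference and extended linearly outside the operating range.

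*6) Optimization Problem:* Let $J^*$ be the minimum of (3) over all policies satisfying (1) and (2). We use two assumptions.

**Assumption 1 (sizing).** For every $t$, every $x_{t-1}\in X$ and every possible $b_t$, some $u_t$ satisfies (2).

**Assumption 2 (margin).** There are $\mu\in(0,1/2]$ and a feasible policy $u^\circ$ that keeps every node with $\Delta_i>0$ at distance at least $\mu w_i$ from both ends of $X_i$, at all times $t\ge1$.

Assumption 1 is also implicit in [1], where actions are redrawn until comfort is met.

*7) General Convex Problem:* Let $\mathcal A$ be the space of sums of functions of single readings. An *output* is a random variable

$$y=\sum_t\alpha_t^\top u_t+a,$$

with fixed vectors $\alpha_t$ and a fixed $a\in\mathcal A$. Every state coordinate in (1) is an output, whatever the matrix $A$. Consider a finite sum

$$F(u)=\sum_\ell\mathbb E f_\ell(y_\ell,Z_\ell),\qquad \sigma(u)=\sum_\ell\sum_i\mathrm{sd}(y_{\ell,i}). \tag{4}$$

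Here $y_\ell$ is a vector of outputs, and $Z_\ell$ lists the readings of at most $r$ chains at one instant. Each $f_\ell(\cdot,z)$ is convex and $1$-Lipschitz in the $\ell_1$ norm; other Lipschitz constants are absorbed into the outputs. We call $\sigma(u)$ the *fluctuation* of $u$.

## III. Sums of Look-up Tables

*Notations:* Arrange $1,\dots,T$ in a balanced binary search tree, with a median at the root and the two halves arranged recursively. A path from the root has at most $h=\lceil\log_2(T+1)\rceil$ nodes. Every node counts as its own ancestor. A set of instants is *closed* if it contains all ancestors of its members.

Fix integers $1\le j\le M$ and $k\ge1$. A *table ending at $s$* is a real function of the readings of $j$ chains at the instants

$$(S\cap[1,s])\cup\{s\},\qquad S\text{ closed},\quad |S|\le k .$$

Let $\mathcal H_t$ be the span of the tables ending at or before $t$. A *$(j,k)$-table policy* has $u_{i,t}\in\mathcal H_t$ for all $i$ and $t$. This layout depends neither on the building nor on the transition probabilities.

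A closed set is determined by its shape as a binary tree. Summing Catalan numbers shows that at most $4^k$ closed sets have size at most $k$. The number $D$ of table entries per decision therefore satisfies

$$D\le T\,4^kM^jL^{j(k+1)}. \tag{5}$$

The factor $4^k$, in place of $T^k$, keeps (5) polynomial in $T$ when $j$ and $L$ are fixed and $k=O(\log T)$.

***Theorem* 1.** *Let $0<\epsilon\le1$ and*

$$j=\min\Big\{M,\Big\lceil\frac{3(r+1)}\epsilon\ln\frac3\epsilon\Big\rceil\Big\},\qquad k=\Big\lceil\frac{9h}\epsilon\ln\frac3\epsilon\Big\rceil. \tag{6}$$

*For every problem (4) driven by independent finite Markov chains, and every policy $u$, there is a $(j,k)$-table policy $\tilde u$ with*

$$F(\tilde u)\le F(u)+\epsilon\,\sigma(u).$$

*It also satisfies $\|\tilde u_{i,t}-c\|\le2\|u_{i,t}-c\|$ for all $i,t$ and every constant $c$. For fixed $r$,*

$$D\le M^{\tilde O(1/\epsilon)}\,(2T)^{\tilde O(1/\epsilon^2)\log(2L)}.$$

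The proof is in **Appendix A**.

A table policy may violate (2). We therefore train it with penalties and correct it on-line. Given an accuracy $0<\eta\le1$, set

$$\lambda=\frac\eta3,\qquad \epsilon=\frac{\mu\eta^2}{15},\qquad \omega_i=\min\Big\{1,\frac{\Delta_i}{\lambda\mu w_i}\Big\},$$

and take $j,k$ from (6). Let $X_i'$ be $X_i$ shortened by $\lambda\mu w_i$ at each end. For any policy $\tilde u$, let $\tilde x$ be its trajectory under (1), and define

$$\rho_{i,t}=\big(\underline u_i(\tilde x_{i,t-1})-\tilde u_{i,t}\big)_++\big(\tilde u_{i,t}-\overline u_i(\tilde x_{i,t-1})\big)_+,\qquad \psi_{i,t}=\omega_i\,\mathrm{dist}(\tilde x_{i,t},X_i').$$

The training objective is

$$F(\tilde u)=\mathbb E\sum_{t=1}^T\Big[c_t(\tilde u_t,Z_t)+2K\sum_i(\rho_{i,t}+\psi_{i,t})\Big]. \tag{7}$$

Finally, put $u_i^0=\underline u_i(\underline x_i)$ and

$$R=2\Delta\sqrt T,\qquad \Gamma=11KT\sqrt{NTD},\qquad n=\lceil(66T/\eta)^2ND\rceil .$$

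---

**Algorithm 1** Off-line Training

1. For each $t$, compute a vector $\phi_t$ whose entries form an orthonormal basis of $\mathcal H_t$ in $L^2$. Write $\tilde u_t=u^0+\Theta_t\phi_t$, and start from $\Theta=0$.
2. Repeat $n$ times: draw a fresh path of $W$, compute a subgradient $g$ in $\Theta$ of the sum in (7) on that path, and set $\Theta\leftarrow\Theta-Rg/(\Gamma\sqrt n)$.
3. Average the $n$ points at which subgradients were taken. Store the resulting policy as table entries.

---

**Algorithm 2** On-line Control at Stage $t$

1. Obtain $\tilde u_t$ by summing the table entries selected by the readings.
2. Set $v_i=\min\{\max\{\tilde u_{i,t},\underline u_i(x_{i,t-1})\},\overline u_i(x_{i,t-1})\}$.
3. Compute $z=Ax_{t-1}+b_t-v$, and let $x_t$ be its coordinatewise projection onto $X$.
4. Apply $u_t=v+z-x_t$.

---

***Theorem* 2.** *Consider problem (1)–(3) under Assumptions 1 and 2.*

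*(i) Whatever the table entries, Algorithm 2 satisfies (2) on every sample path.*

*(ii) With the tables from Algorithm 1, its cost, averaged over the training paths, is at most*

$$J^*+\eta\,KT\Delta .$$

*(iii) Training takes $\mathrm{poly}(N,D,1/\eta)$ real arithmetic operations, random draws and subgradient evaluations of the $c_t$. For fixed $\eta,\mu,L,r$, the training time and the storage are polynomial in $N$, $M$ and $T$.*

The proof is in **Appendix B**.

**Remark 1.** The scale $KT\Delta$ is the full cooling range, charged at the largest marginal cost over the horizon. The benchmark $J^*$ allows centralized policies with unlimited memory. Yet node $i$ in Algorithm 2 needs only the readings, its own temperature and those of its thermal neighbours.

**Remark 2.** The result concerns scaling, and its exponents are large. For the $48$ stages of [1], the prescribed $k$ exceeds $T$, so only the savings in $N$ and $M$ remain. The algorithms can be run with smaller $j$ and $k$, and part (i) still holds.

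## IV. Worst-case Studies

This section concerns the general problem (4). We do not claim that its instances are buildings.

***Theorem* 3.** *Let $0<\epsilon\le1/16$.*

*(i) For every $T\ge\epsilon^{-4}$ there is a problem (4), with one chain of at most $\sqrt T$ levels and an optimal policy $u^*$, with the following property. If the decisions of $u$ are sums of functions of at most $s$ instants each, and $F(u)\le F(u^*)+\epsilon\sigma(u^*)$, then*

$$s\ge\frac{\lfloor\frac12\log_2T\rfloor}{16\,\epsilon}.$$

*(ii) Let all $MT$ readings be independent uniform signs, and let $\mathcal V$ be a linear space of functions of them. Suppose that for every problem (4) with $r=0$ and an optimal policy $u^*$, some policy with coordinates in $\mathcal V$ has cost at most $F(u^*)+\epsilon\sigma(u^*)$. Then*

$$25(\dim\mathcal V)^3\ge\binom{MT}{\lfloor1/(4\epsilon)\rfloor-1}.$$

Part (i) matches the value of $k$ in (6) up to the factor $\ln(3/\epsilon)$. It applies to polynomial rules [9] and constant depth rules [10], however many terms they have. Part (ii) shows that the exponent $\tilde O(1/\epsilon)$ of $M$ is nearly optimal among linear policy classes chosen independently of the cost.

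*Proof.* Both cases use one construction. Let $z(W)$ be a vector in which each coordinate is a multiple of a $\pm1$-valued function of one reading. Let $g(W)$ be a vector such that, for all paths $w,w'$,

$$\|g(w)-g(w')\|_1\le\|z(w)-z(w')\|_1. \tag{8}$$

Take as the only cost term the $\ell_1$ distance from $(u_T,z(W))$ to the convex hull of the points $(g(w),z(w))$. This is a problem (4) with $r=0$, and $u_T^*=g(W)$ has cost zero.

Fix $w$, and let $w'$ have any distribution. Each coordinate of $z(w)-z(w')$ has a constant sign, so

$$\|z(w)-\mathbb Ez(w')\|_1=\mathbb E\|z(w)-z(w')\|_1\ge\|g(w)-\mathbb Eg(w')\|_1 .$$

By the triangle inequality, every policy therefore satisfies

$$F(u)\ge\mathbb E\|u_T-g(W)\|_1. \tag{9}$$

*Case I (memory at every scale).* Put $p=\lfloor\frac12\log_2T\rfloor$, and let $\kappa$ be the power of two in $[p/(16\epsilon),\,p/(8\epsilon))$. Then $p\le\kappa\le\sqrt T$, and $T'=2^{p-1}\kappa\le T$.

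Give an independent uniform sign to each dyadic interval of $\{1,\dots,T'\}$ of length $1,2,\dots,2^{p-1}$. Let $W_t$ list the signs of the $p$ intervals containing $t$, and set $W_t=W_{T'}$ for $t>T'$. Each sign in $W_{t+1}$ is either copied from $W_t$ or fresh. Hence $W$ is a Markov chain with $2^p\le\sqrt T$ levels.

For each dyadic interval $I$ of length at least $\kappa$, let $\chi_I$ be the product of the signs of its $\kappa$ subintervals of length $|I|/\kappa$. Give $I$ the weight $\nu_I=|I|/(pT')$. The weights sum to $1$. Set $g=(\nu_I\chi_I)_I$.

Suppose that $w$ and $w'$ differ at a fraction $d$ of the first $T'$ instants. These instants are partitioned by the maximal intervals $Q$ whose signs differ. If $\chi_I(w)\ne\chi_I(w')$, then for some such $Q$ one of the following holds.

- $I\subseteq Q$. These intervals have total weight at most $|Q|/T'$.
- $Q\subsetneq I$ and $|I|\le\kappa|Q|$. These have total weight at most $2\kappa|Q|/(pT')$.

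Summing over $Q$ gives

$$\|g(w)-g(w')\|_1\le2(1+2\kappa/p)\,d\le6\kappa d/p .$$

Let $z$ list, for every $t\le T'$, the $2^p$ products of subsets of the signs in $W_t$, each multiplied by $6\kappa/(pT'2^p)$. If $w_t\ne w_t'$, exactly half of these products differ. Thus $\|z(w)-z(w')\|_1=6\kappa d/p$, and (8) holds. Moreover, $\sigma(u^*)\le1+6\kappa/p\le7\kappa/p$, so $\epsilon\sigma(u^*)<7/8$.

A function of fewer than $\kappa$ instants misses one of the signs in $\chi_I$, so it is orthogonal to $\chi_I$. If $s<\kappa$, then (9) gives

$$F(u)\ge\sum_I\mathbb E\big[(\nu_I\chi_I-u_{I,T})\chi_I\big]=1>\epsilon\sigma(u^*).$$

Hence $s\ge\kappa\ge p/(16\epsilon)$, which proves (i).

*Case II (many independent readings).* Put $\kappa=\lfloor1/(4\epsilon)\rfloor-1$. Let $z$ list any $\kappa$ readings, and let $g$ be their product. Then (8) holds and $\epsilon\sigma(u^*)=\epsilon(\kappa+1)\le1/4$. By (9), some $v\in\mathcal V$ has $\mathbb E|v-g|\le1/4$.

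Let $d=\dim\mathcal V$. By Auerbach's lemma, $\mathcal V$ has a basis $\varphi_1,\dots,\varphi_d$ with $\mathbb E|\varphi_i|=1$, in which the coefficients of any $v$ are at most $\mathbb E|v|$ in absolute value. The event $\Omega_0=\{\sum_i|\varphi_i|\le4d\}$ has probability at least $3/4$. Thus $\mathbb E[vg\mathbf 1_{\Omega_0}]\ge1/2$, while $\mathbb E|v|\le5/4$. It follows that $\sum_i|\mathbb E[\varphi_ig\mathbf 1_{\Omega_0}]|\ge2/5$, and so

$$\sum_i\mathbb E[\varphi_ig\mathbf 1_{\Omega_0}]^2\ge\frac4{25d}.$$

Sum over the $\binom{MT}\kappa$ orthonormal choices of $g$. By Bessel's inequality, the left sides total at most $\sum_i\mathbb E[\varphi_i^2\mathbf 1_{\Omega_0}]\le4d^2$. This proves (ii). ∎

## V. Conclusion

For linear systems with convex Lipschitz costs and additive disturbances from independent Markov chains, about $\epsilon^{-1}\log T$ instants per table are sufficient, and in the worst case necessary. Under the sizing and margin assumptions, this gives an off-line, always feasible and near-optimal controller for a building with arbitrary thermal coupling.

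Three questions remain. The bound on storage is only quasi-polynomial if the number of levels grows polynomially with the horizon. The chains must be mutually independent, so dependent sources have to be merged into one chain. Finally, we have not treated discrete actuator levels, the nonconvex dependence of fan power on room temperature, or hard PMV constraints with varying humidity.

## Appendix A
## Proof of Theorem 1

We work in the finite-dimensional space $L^2$ of functions on the paths of positive probability. Put

$$\beta=\frac\epsilon9,\qquad q=\frac\beta h,\qquad \gamma=\frac\epsilon{3(r+1)},\qquad \delta=\frac\epsilon3 .$$

We use four kinds of orthogonal projections:

- $\mathsf E_S$ is conditional expectation given $(W_t)_{t\in S}$.
- $\mathsf C_U$ is conditional expectation given the whole paths of the chains in $U$.
- $\mathsf P_t=\mathsf E_{\{1,\dots,t\}}$, so that $\mathsf P_0$ is the expectation.
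- $\Lambda$ is the projection onto $\mathcal A$.

The projections $\Pi_0=\mathsf P_0$ and $\Pi_t=\mathsf P_t-\mathsf P_{t-1}$ are mutually orthogonal and sum to the identity.

By independence, $L^2$ is a tensor product over the chains. Each $\mathsf E_S$ acts factor by factor, and $\mathsf C_U$ acts on each factor as the identity or the expectation. Hence $\mathsf C_U$ commutes with every $\mathsf E_S$, and $\mathsf C_U\mathsf C_{U'}=\mathsf C_{U\cap U'}$. The product $\mathsf C_U\mathsf E_S$ is conditional expectation given the readings of $U$ at the instants $S$.

Let $g$ depend on the readings of $U$ at a set $V$ of instants. If $V\subseteq[1,t]$, then $\mathsf P_tg=g$. Otherwise, by the Markov property, $\mathsf P_tg$ depends only on the readings of $U$ at $(V\cap[1,t])\cup\{t\}$. With $\mathcal H_0$ denoting the constants, this gives

$$\mathsf P_t\mathcal H_T\subseteq\mathcal H_t\subseteq\mathcal H_T,\qquad \mathsf P_t\mathcal A\subseteq\mathcal A\subseteq\mathcal H_T. \tag{10}$$

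It also shows that $\mathsf P_t$ preserves the range of $\mathsf E_S$ when $t\in S\cup\{0\}$. A self-adjoint operator that preserves a subspace commutes with the projection onto it. Therefore

$$\mathsf P_t\Lambda=\Lambda\mathsf P_t\ \text{ for all }t,\qquad \mathsf P_t\mathsf E_S=\mathsf E_S\mathsf P_t\ \text{ for }t\in S\cup\{0\}. \tag{11}$$

*Step 1: Closed sets give commuting projections.* In a binary search tree, the lowest common ancestor of two nodes lies between them. So every interval of instants contains a node that is an ancestor of all its members.

Let $S$ and $S'$ be closed, and consider the maximal intervals in the complement of $S\cap S'$. None of them meets both $S$ and $S'$, since its top node would then lie in $S\cap S'$. Given the readings at $S\cap S'$, the readings on different such intervals are independent, by the Markov property. Hence the readings at $S\setminus S'$ and at $S'\setminus S$ are conditionally independent, and

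$$\mathsf E_S\mathsf E_{S'}=\mathsf E_{S\cap S'}. \tag{12}$$

*Step 2: Smoothing and truncation.* Mark each instant independently with probability $q$. Let $\mathbf S$ be the set of instants with no marked ancestor, which is closed. Independently, let $\mathbf U$ contain each chain with probability $1-\gamma$, independently across chains. Write $\mathrm{Av}$ for the average over these choices, and define

$$\Psi_c=\mathrm{Av}\,\mathsf C_{\mathbf U},\qquad \Psi_s=\mathrm{Av}\,\mathsf E_{\mathbf S},\qquad \Psi=\Psi_c\Psi_s=\mathrm{Av}\,\mathsf C_{\mathbf U}\mathsf E_{\mathbf S}.$$

By (12), the projections $\mathsf C_U$ and $\mathsf E_S$, with $S$ closed, have a common orthonormal eigenbasis. For a basis vector $v$, the closed sets with $\mathsf E_Sv=v$ form a nonempty family that is stable under intersection. Let $S_v$ be its smallest member. Then $\mathsf E_Sv=v$ for closed $S\supseteq S_v$, and $\mathsf E_Sv=0$ for all other closed $S$. Define $U_v$ in the same way.

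The vector $v$ depends only on the readings of $U_v$ at $S_v$. Since $S_v$ is closed, $\mathbf S$ contains it exactly when none of its members is marked. Thus

$$\Psi v=(1-\gamma)^{|U_v|}(1-q)^{|S_v|}\,v .$$

Let $G$ agree with $\Psi$ on the basis vectors with $|U_v|\le j$ and $|S_v|\le k$, and vanish on the others. By (6), every discarded eigenvalue is at most $\delta$. So

$$\operatorname{range}G\subseteq\mathcal H_T,\qquad \|G-\Psi\|\le\delta. \tag{13}$$

*Step 3: The smoothing is almost causal.* For an operator $Y$, put

$$\mathcal D(Y)=\sum_{t=0}^T\Pi_tY\Pi_t .$$

This operator commutes with every $\mathsf P_t$, and $\|\mathcal D(Y)\|\le\|Y\|$. We claim that

$$\|\mathcal D(\Psi)-\Psi\|\le\beta,\qquad \|(I-\Psi)\Lambda\|\le\beta+\gamma. \tag{14}$$

Call a stage $t\ge1$ *lost* unless both $t-1$ and $t$ lie in $\mathbf S\cup\{0\}$. Of two consecutive instants, one is an ancestor of the other, so together they have at most $h$ ancestors. Each stage is therefore lost with probability at most $qh=\beta$. Let $B=\sum_{t\text{ lost}}\Pi_t$. For every $y$,

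$$\mathrm{Av}\|By\|^2=\sum_{t\ge1}\Pr(t\text{ lost})\,\|\Pi_ty\|^2\le\beta\|y\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\mathrm{Av}\big[\|By\|\,\|By'\|\big]\le\beta\|y\|\,\|y'\|. \tag{15}$$

By (11), $\mathsf E_{\mathbf S}$ commutes with $\Pi_0$ and with $\Pi_t$ for every stage that is not lost. It therefore commutes with $B$, and

$$\mathsf E_{\mathbf S}-\mathcal D(\mathsf E_{\mathbf S})=B\big(\mathsf E_{\mathbf S}-\mathcal D(\mathsf E_{\mathbf S})\big)B .$$

Both $\mathsf E_{\mathbf S}$ and $\mathcal D(\mathsf E_{\mathbf S})$ lie between $0$ and $I$, so their difference has norm at most $1$. Hence

$$\big|\langle y',(\mathsf E_{\mathbf S}-\mathcal D(\mathsf E_{\mathbf S}))y\rangle\big|\le\|By'\|\,\|By\|.$$

Averaging and using (15) gives $\|\mathcal D(\Psi_s)-\Psi_s\|\le\beta$. The contraction $\Psi_c$ commutes with every $\Pi_t$, so $\mathcal D(\Psi)=\Psi_c\mathcal D(\Psi_s)$. This proves the first bound in (14).

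Now let $a\in\mathcal A$. By the Markov property, $\Pi_ta$ depends only on $(W_{t-1},W_t)$. It is thus fixed by $\mathsf E_{\mathbf S}$ unless $t$ is lost, and

$$(I-\mathsf E_{\mathbf S})a=B(I-\mathsf E_{\mathbf S})Ba .$$

By (15), $\|(I-\Psi_s)a\|\le\beta\|a\|$. If $\mathbb Ea=0$, then $a$ is a sum of centered functions of single chains, so $\Psi_ca=(1-\gamma)a$. In that case $(I-\Psi)a=(I-\Psi_s)a+\gamma\Psi_sa$. Since $\Psi$ fixes constants, the second bound in (14) follows.

*Step 4: The table policy.* Define

$$\Phi=\Lambda+\mathcal D(G)(I-\Lambda),\qquad \tilde u_{i,t}=\Phi u_{i,t}.$$

By (10), (11) and (13), $\Phi$ has range in $\mathcal H_T$ and commutes with every $\mathsf P_t$. Hence

$$\tilde u_{i,t}=\Phi\mathsf P_tu_{i,t}=\mathsf P_t\Phi u_{i,t}\in\mathcal H_t ,$$

so $\tilde u$ is a $(j,k)$-table policy. The operator $\Phi$ is linear and fixes $\mathcal A$. An output that equals $y$ under $u$ therefore equals exactly $\Phi y$ under $\tilde u$. In particular, no error accumulates through the dynamics.

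We have

$$\Phi-\Psi=(I-\Psi)\Lambda+\big(\mathcal D(G-\Psi)+\mathcal D(\Psi)-\Psi\big)(I-\Lambda).$$

This operator annihilates constants, so (13) and (14) give

$$\|\Phi y-\Psi y\|\le(2\beta+\gamma+\delta)\,\mathrm{sd}(y). \tag{16}$$

Since $2\beta+\gamma+\delta\le1$, we get $\|\Phi\|\le2$. As $\Phi$ fixes constants, this proves the norm bound in the theorem.

*Step 5: The cost.* Fix a term $f(y,Z)$ of (4), and put $\sigma_y=\sum_i\mathrm{sd}(y_i)$. Operators act on $y$ coordinatewise. Write $\hat y=\mathsf C_{\mathbf U}\mathsf E_{\mathbf S}y$. By (16), the Lipschitz property and convexity,

$$\mathbb Ef(\Phi y,Z)\le\mathrm{Av}\,\mathbb Ef(\hat y,Z)+(2\beta+\gamma+\delta)\sigma_y .$$

With probability at least $1-\beta-r\gamma$, the instant of $Z$ lies in $\mathbf S$ and its chains lie in $\mathbf U$. Then $Z$ is among the conditioning variables, and Jensen's inequality gives $\mathbb Ef(\hat y,Z)\le\mathbb Ef(y,Z)$. Otherwise we use $\|\hat y_i-y_i\|\le\mathrm{sd}(y_i)$, which gives $\mathbb Ef(\hat y,Z)\le\mathbb Ef(y,Z)+\sigma_y$. Thus

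$$\mathbb Ef(\Phi y,Z)-\mathbb Ef(y,Z)\le\big(3\beta+(r+1)\gamma+\delta\big)\sigma_y=\epsilon\sigma_y .$$

Summing over the terms proves the cost bound. The bound on $D$ follows from (5), (6) and $2^h\le2T$. ∎

## Appendix B
## Proof of Theorem 2

*Step 1: Feasibility.* Suppose $x_{t-1}\in X$. By Assumption 1, some $u'$ within the equipment limits leads to a state $x'\in X$. The projection $x_{i,t}$ lies between $z_i$ and $x_i'$. So $u_{i,t}$ lies between $v_i$ and $u_i'$, and both of these respect the limits. Induction on $t$ proves (i). It also shows that the correction $p=z-x_t=u_t-v$ satisfies $|p_i|\le\Delta_i$.

*Step 2: The cost of the corrections.* Let $u$ be the policy that Algorithm 2 produces from any policy $\tilde u$. We show that, on every path,

$$\sum_t\|u_t-\tilde u_t\|_1\le2\sum_{i,t}(\rho_{i,t}+\psi_{i,t}). \tag{17}$$

Put $e_t=x_t-\tilde x_t$, so that $e_0=0$. The expression defining $v_i$ is nondecreasing and $A_{ii}$-Lipschitz in $x_{i,t-1}$. When evaluated at $\tilde x_{i,t-1}$, it differs from $\tilde u_{i,t}$ by at most $\rho_{i,t}$. Hence

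$$v_i=\tilde u_{i,t}+\theta_ie_{i,t-1}+\zeta_i,\qquad 0\le\theta_i\le A_{ii},\quad |\zeta_i|\le\rho_{i,t}. \tag{18}$$

It follows that $z-\tilde x_t=(A-\operatorname{diag}\theta)e_{t-1}-\zeta$. This matrix is nonnegative, and its $i$th column sums to at most $1-\theta_i$. Therefore

$$\|z-\tilde x_t\|_1\le\|e_{t-1}\|_1-\sum_i\theta_i|e_{i,t-1}|+\sum_i\rho_{i,t}. \tag{19}$$

For every $\xi\in X_i$ we have $|x_{i,t}-\xi|=|z_i-\xi|-|p_i|$. Take $\xi$ nearest to $\tilde x_{i,t}$, at distance $d_i$. This gives

$$|e_{i,t}|\le|z_i-\tilde x_{i,t}|-|p_i|+2d_i .$$

The same inequality holds with $\Delta_i$ in place of $d_i$, by the triangle inequality and $|p_i|\le\Delta_i$. If $d_i>0$, then $\mathrm{dist}(\tilde x_{i,t},X_i')=d_i+\lambda\mu w_i$. So in all cases $\min\{d_i,\Delta_i\}\le\psi_{i,t}$, and

$$\|e_t\|_1\le\|z-\tilde x_t\|_1-\|p\|_1+2\sum_i\psi_{i,t}. \tag{20}$$

Combining (18)–(20),

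$$\begin{aligned}\|u_t-\tilde u_t\|_1&\le\|p\|_1+\sum_i\theta_i|e_{i,t-1}|+\sum_i\rho_{i,t}\\&\le\|e_{t-1}\|_1-\|e_t\|_1+2\sum_i(\rho_{i,t}+\psi_{i,t}).\end{aligned}$$

Summing over $t$ proves (17). Since $c_t$ is $K$-Lipschitz, we obtain

$$J(u)\le F(\tilde u). \tag{21}$$

*Step 3: A good table policy exists.* An optimal policy $u^*$ exists, because the feasible policies form a nonempty compact set. Put $u^\lambda=(1-\lambda)u^*+\lambda u^\circ$. This policy is feasible, and it keeps every node with $\omega_i>0$ in $X_i'$. Its penalties vanish, so

$$F(u^\lambda)=J(u^\lambda)\le J^*+\lambda KT\Delta .$$

The objective (7) has the form (4), with the following outputs for each $i$ and $t$.

| Output | Bound on the length of its range under $u^\lambda$ |
|---|---|
| $K\tilde u_{i,t}$ | $K\Delta_i$ |
| $2K(\underline u_i(\tilde x_{i,t-1})-\tilde u_{i,t})$ | $2K\Delta_i$ |
| $2K(\tilde u_{i,t}-\overline u_i(\tilde x_{i,t-1}))$ | $2K\Delta_i$ |
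| $2K\omega_i\tilde x_{i,t}$ | $2K\Delta_i/(\lambda\mu)$ |

A standard deviation is at most half the length of the range. Since $\eta\mu\le1/2$,

$$\sigma(u^\lambda)\le\Big(\frac52+\frac3{\eta\mu}\Big)KT\Delta\le\frac{5KT\Delta}{\eta\mu}.$$

Theorem 1 with $\epsilon=\mu\eta^2/15$ now gives a table policy whose coefficients $\Theta^*$ satisfy

$$F(\Theta^*)\le J^*+\tfrac23\eta KT\Delta. \tag{22}$$

We have $0\le u^\lambda_{i,t}-u_i^0\le\Delta_i$, and the bases are orthonormal. The norm bound in Theorem 1 thus gives $\|\Theta^*\|_2^2\le4T\sum_i\Delta_i^2\le R^2$.

*Step 4: Training.* By the column sums of $A$, changing the whole control sequence by one unit in $\ell_1$ changes each $\tilde x_t$ by at most one unit in $\ell_1$. The sum in (7) then changes by at most

$$K+2K(2+2T)+2KT\le11KT .$$

Its subgradients in $\tilde u$ therefore have entries of size at most $11KT$. Since $\mathbb E\|\phi_t\|_2^2\le D$, the subgradients in $\Theta$ satisfy $\mathbb E\|g\|_2^2\le\Gamma^2$.

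We apply the standard stochastic subgradient argument [14]. With step size $\alpha=R/(\Gamma\sqrt n)$, convexity gives

$$2\alpha\,\mathbb E\big[F(\Theta^{(l)})-F(\Theta^*)\big]\le\mathbb E\|\Theta^{(l)}-\Theta^*\|_2^2-\mathbb E\|\Theta^{(l+1)}-\Theta^*\|_2^2+\alpha^2\Gamma^2 .$$

Sum over the $n$ steps and apply Jensen's inequality. The averaged point $\bar\Theta$ satisfies

$$\mathbb EF(\bar\Theta)-F(\Theta^*)\le\frac{R\Gamma}{\sqrt n}=22K\Delta T^2\sqrt{\frac{ND}n}\le\tfrac13\eta KT\Delta .$$

Together with (21) and (22), this proves (ii).

*Step 5: Computation.* The indicators of the table entries span $\mathcal H_t$. The inner product of two indicators is either zero or a product of multi-step transition probabilities of the individual chains. The Gram matrix and the bases $\phi_t$ can thus be computed with polynomially many operations in $D$, counting square roots as operations. Each of the $n$ training steps needs one simulated path, one forward and one backward pass through (1), and an update of at most $NTD$ coefficients. The bound on $D$ in Theorem 1 then proves (iii). ∎

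## References

[1] Y. Yang, G. Hu, and C. J. Spanos, "Stochastic optimal control of HVAC system for energy-efficient buildings," preprint.

[2] G. Lan, "Complexity of stochastic dual dynamic programming," *Mathematical Programming*, vol. 191, 2022.

[3] A. Shapiro, "On complexity of multistage stochastic programs," *Operations Research Letters*, vol. 34, 2006.

[4] N. Halman and G. Nannicini, "Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states," arXiv:1811.11680.

[5] S. Shin, S. Na, and M. Anitescu, "Near-optimal performance of stochastic model predictive control," arXiv:2210.08599.

[6] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning for multiagent networked systems," *Operations Research*, vol. 70, 2022.

[7] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.

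[8] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[9] D. Bampou and D. Kuhn, "Scenario-free stochastic programming with polynomial decision rules," in *IEEE Conference on Decision and Control*, 2011.

[10] V. Guigues, A. Juditsky, and A. Nemirovski, "Constant depth decision rules for multistage optimization under uncertainty," arXiv:2005.13387.

[11] M. Bodur and J. Luedtke, "Two-stage linear decision rules for multi-stage stochastic programming," arXiv:1701.04102.

[12] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] V. Feldman, P. Kothari, and J. Vondrák, "Tight bounds on $\ell_1$ approximation and learning of self-bounding functions," in *Algorithmic Learning Theory*, 2017.

[14] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, 2009.
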